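# Nash without Triangulations: A One-Determinant Proof of Existence in Context-Ordinal Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium analysis begins with the guarantee that an equilibrium exists. In context-ordinal games, where players rank their actions and a voting rule determines each best response, Gemp, Qian, Lanctot, and Larson obtain this guarantee by citing Kakutani's fixed point theorem. In this work, we prove their existence theorem from scratch, at full strength, in about a page. The key step is to count sign changes on a grid with one determinant whose entries are translations. Its rows telescope, so the count is always 1. Averaging nearby best responses then turns a sign change into an approximate equilibrium. The proof uses no fixed point theorem, triangulation, pivoting rule, induction on dimension, or calculus. We also give a shorter proof of their distortion theorem, with a stronger bound.

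## 1 Introduction

Game theory usually asks players for numerical utilities. Gemp et al. [1] ask only for rankings. A player ranks their own actions in each context, the co-players' mixed strategies turn these rankings into an electorate, and a voting rule elects the best response. Their main theorem says that a mixed equilibrium exists whenever best responses are upper hemicontinuous.

Like Nash [2], they delegate the proof to Kakutani's theorem [3]. That citation carries all of the difficulty, since their theorem in turn implies Kakutani's on a simplex (Proposition 1). A simpler proof must therefore simplify what lies behind the citation: typically a triangulation, Sperner's lemma, Brouwer's theorem, and an approximation argument. How much of this does one need?

We use two steps. First, we attach $m$ bits to every point of an $m$-dimensional grid and show that some cell sees every bit change. The proof gives each cell an integer score and shows that the scores total 1 (Figure 1). Second, we let bit $k$ record whether coordinate $k$ of a point exceeds that of the average best response nearby. A cell where every bit changes is then nearly an equilibrium.

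$$
\begin{array}{ccccccc}
01&&01&&11&&11\\
&{\scriptstyle(0)}&&{\scriptstyle(0)}&&{\scriptstyle(0)}&\\
01&&11&&01&&11\\
&{\scriptstyle(+1)}&&{\scriptstyle(-1)}&&{\scriptstyle(+1)}&\\
00&&10&&00&&10\\
&{\scriptstyle(0)}&&{\scriptstyle(0)}&&{\scriptstyle(0)}&\\
00&&00&&10&&10
\end{array}
$$

**Figure 1:** Two bits per grid point. On the border, bit 1 marks the right half and bit 2 the upper half. Cross a cell from lower left to upper right, multiplying the change in bit 1 on the first step by the change in bit 2 on the second. The cell's score, in parentheses, is this product for "right, then up" minus the product for "up, then right." Whatever the interior bits are, the scores total 1.

Section 3 contains the entire existence proof. Section 4 treats the second theorem of [1], which bounds the cost of ignoring cardinal utilities.

## 2 Background & Related Work

We first review complete proofs of the fixed point theorems behind [1], and then the ideas we borrow.

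### 2.1 Routes to Kakutani's Theorem

The textbook route passes from Sperner's lemma [4] to Brouwer's theorem and then to correspondences. Cubical versions [5, 6, 7] make the triangulation explicit, but must still determine how simplices meet and then induct on dimension. Scarf's route replaces simplices with a system of rooms and doors. Lyu and Li [8] recently formalized it through Brouwer's theorem to classical Nash equilibria. Analytic proofs of Brouwer's theorem [9, 10, 11, 12] use smooth approximation and multivariable integration. Each of these routes needs a further approximation to reach set-valued maps.

Other work treats correspondences directly. McLennan and Tourky [13] give a brief, complete proof through Lemke paths in imitation games, which involves pivoting and general position. Shmalo [14] uses a labeling lemma whose proof rests on the Brouwer degree.

In contrast, our combinatorial step has no adjacency structure, degenerate cases, or boundary faces to analyze. It is one column operation on a matrix. We also pass directly from the grid to the correspondence, without constructing a continuous map or first proving Brouwer's theorem.

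### 2.2 Counting and Averaging

The statement of Lemma 1 is not new. It is a discrete Poincaré–Miranda theorem in the family of Kuhn's and Fan's cubical lemmas [5, 15]. The closest work is by Ivanov [16, §§7, 9], who derives such lemmas from Serre's product of cubical cochains. Our score (2) is such a product, written out. Comparing with a standard map outside a bounded set, using that a Jacobian is a divergence, is the idea of the analytic proofs [9, 12]. Averaging nearby values of a correspondence goes back to von Neumann [17], Kakutani [3], and Cellina [18].

Our contribution is to write the score as the determinant (1), which makes its invariance immediate without any theory of cochains, and to combine it with a plain grid average. We have not seen this argument elsewhere.

## 3 Context-Ordinal Games & Equilibria

We recall the model of [1]. Player $i\in\{1,\dots,n\}$ has a finite action set $\mathcal A_i$ and mixed strategies $\mathcal X_i=\Delta^{\mathcal A_i}$. Write $\mathcal X=\prod_i\mathcal X_i$.

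**Definition 1 (Context-Ordinal Game).** For every co-player action profile $a_{-i}$, player $i$ has a preference relation $\rho_i(a_{-i})$ on $\mathcal A_i$, called a *vote*.

**Definition 2 (Best Response).** Drawing $a_{-i}\sim x_{-i}$ produces a lottery over votes. Player $i$'s voting rule $\nu_i$ maps this lottery to a non-empty convex set $\mathrm{BR}_i(x_{-i})\subseteq\mathcal X_i$.

**Definition 3 (Context-Ordinal Nash Equilibrium).** A CO-NE is a profile $x\in\mathcal X$ with $x_i\in\mathrm{BR}_i(x_{-i})$ for every $i$.

### 3.1 Existence of Mixed Equilibria

As in [1], $\mathrm{BR}_i$ is *upper hemicontinuous* (u.h.c.) if $x^t_{-i}\to x_{-i}$, $x_i^t\to x_i$, and $x_i^t\in\mathrm{BR}_i(x^t_{-i})$ together imply $x_i\in\mathrm{BR}_i(x_{-i})$.

**Theorem 1 ([1, Theorem 1]).** *Every context-ordinal game whose best responses are all u.h.c. has a CO-NE.*

The next two subsections prove this using only determinants, convexity, and convergent subsequences. Throughout, $e_1,\dots,e_m$ are the standard basis vectors and $\|\cdot\|$ is the maximum norm.

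### 3.2 Counting Sign Changes

Let $\bar c_k(z)$ be $1$ if $z_k>0$ and $0$ otherwise.

**Lemma 1.** *Let $c_1,\dots,c_m:\mathbb Z^m\to\{0,1\}$ agree with $\bar c_1,\dots,\bar c_m$, respectively, outside a finite set. Then there is a cell $z+\{0,1\}^m$ on which no $c_k$ is constant.*

*Proof.* Consider integer-valued functions of $m$ arguments $p_1,\dots,p_m\in\mathbb Z^m$. For such a function $\Phi$, abbreviate $\Phi[z]=\Phi(z,\dots,z)$. Let $S_{j,k}$ be the operator that adds $e_j$ to each of the arguments $p_k,\dots,p_m$, and let $S_{j,m+1}=I$. These operators commute, so we may define

$$
D=\det\big(S_{j,k}-S_{j,k+1}\big)_{j,k=1}^m . \tag{1}
$$

Set $\Phi=\prod_k c_k(p_k)$ and $\bar\Phi=\prod_k\bar c_k(p_k)$. We expand $D$ in two ways.

*By permutations.* Entry $(j,k)$ takes the forward difference of argument $k$ along $e_j$ and translates all later arguments by $e_j$. Thus, in the term of a permutation $\sigma$, argument $k$ is translated by $e_{\sigma(1)}+\dots+e_{\sigma(k-1)}$ and differenced along $e_{\sigma(k)}$. Writing $z^{\sigma,k}=z+e_{\sigma(1)}+\dots+e_{\sigma(k)}$, with $z^{\sigma,0}=z$, we obtain

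$$
(D\Phi)[z]=\sum_\sigma\operatorname{sgn}(\sigma)\prod_{k=1}^m\Big(c_k(z^{\sigma,k})-c_k(z^{\sigma,k-1})\Big). \tag{2}
$$

This vanishes if some $c_k$ is constant on $z+\{0,1\}^m$, so it suffices to show that $\sum_z(D\Phi)[z]=1$. In the same formula for $\bar\Phi$, factor $k$ is $1$ if $\sigma(k)=k$ and $z_k=0$, and is $0$ otherwise. Hence $\sum_z(D\bar\Phi)[z]=1$.

*By cofactors.* Row $j$ of (1) sums to $S_{j,1}-I$. Adding the other columns to the first and expanding along it gives

$$
D=\sum_{j=1}^m(S_{j,1}-I)\,K_j,
$$

where each cofactor $K_j$ is a polynomial in the translations. Let $h_j(z)=\big(K_j(\Phi-\bar\Phi)\big)[z]$. This involves only arguments within a fixed distance of $z$, and $\Phi=\bar\Phi$ when all arguments avoid the exceptional finite set. So $h_j$ has finite support. Since $S_{j,1}$ translates every argument by $e_j$,

$$
\sum_z\big(D(\Phi-\bar\Phi)\big)[z]=\sum_j\sum_z\big(h_j(z+e_j)-h_j(z)\big)=0 .
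$$

Therefore $\sum_z(D\Phi)[z]=1$. ∎

### 3.3 Polling Best Responses

Best responses can jump between neighboring profiles. We remove the jumps by polling a box that is small compared with $\mathcal X$ but large compared with a grid cell.

*Proof of Theorem 1.* Let $m=\sum_i|\mathcal A_i|$, so that $\mathcal X\subseteq[0,1]^m$, and let $\mathrm{BR}(x)=\prod_i\mathrm{BR}_i(x_{-i})$. This correspondence has non-empty convex values and a closed graph, hence closed values. For $q\in[-1,2]^m$, choose a point $\pi(q)\in\mathcal X$ nearest to $q$, and choose any $b(q)\in\mathrm{BR}(\pi(q))$. For all other $q$, set $b(q)=0$.

*An approximate equilibrium.* Fix an integer $N\ge1$. For $y$ in the grid $N^{-2}\mathbb Z^m$, define

$$
P_N(y)=y+N^{-2}\{1,\dots,N\}^m,\qquad f_N(y)=N^{-m}\sum_{q\in P_N(y)}b(q).
$$

The polls at two vertices of one grid cell share at least a fraction $(1-1/N)^m\ge1-m/N$ of their points, and $b$ takes values in $[0,1]^m$. So each coordinate of $g(y)=y-f_N(y)$ varies by at most $m/N+1/N^2\le(m+1)/N$ over a cell.

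Let $c_k(z)=1$ if $g_k(z/N^2)>0$, and $c_k(z)=0$ otherwise. Since $f_N$ has finite support, Lemma 1 applies. It gives a cell on which every $g_k$ takes both a positive and a non-positive value. Any vertex $y^N$ of that cell satisfies

$$
\|y^N-f_N(y^N)\|\le(m+1)/N. \tag{3}
$$

*The limit.* Pass to a subsequence along which $f_N(y^N)\to x\in[0,1]^m$. By (3), the polls $P_N(y^N)$ shrink to $x$, so they eventually lie in $[-1,2]^m$. From then on $f_N(y^N)$ is an average of points of $\mathcal X$. Hence $x\in\mathcal X$.

Choose $q^N\in P_N(y^N)$ with $b(q^N)$ farthest from $\mathrm{BR}(x)$. Then $q^N\to x$, and also $\pi(q^N)\to x$ because $\|\pi(q^N)-q^N\|\le\|x-q^N\|$. Along a further subsequence $b(q^N)$ converges, and its limit lies in $\mathrm{BR}(x)$ by u.h.c. Distance to a convex set is a convex function, so

$$
\operatorname{dist}\big(f_N(y^N),\mathrm{BR}(x)\big)\le\operatorname{dist}\big(b(q^N),\mathrm{BR}(x)\big)\longrightarrow0 .
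$$

As $\mathrm{BR}(x)$ is closed, $x\in\mathrm{BR}(x)$. ∎

**Strength of the result.** The argument uses only that $\mathcal X$ is a non-empty compact convex subset of $[0,1]^m$. After translation and scaling, it proves Kakutani's theorem on every non-empty compact convex subset of $\mathbb R^m$. Conversely, Appx. A shows that no proof of Theorem 1 can avoid this difficulty.

**Proposition 1.** *Theorem 1 implies Kakutani's theorem on every simplex, even when restricted to two-player games.*

## 4 Approximating Classical Nash Equilibria

Suppose now that player $i$'s votes come from hidden non-negative utilities $u_i$. Define the loss from voting as

$$
d^+(\nu_i,u_i,x_{-i})=\max_{z\in\mathcal X_i}u_i(z,x_{-i})-\inf_{w\in\mathrm{BR}_i(x_{-i})}u_i(w,x_{-i}).
$$

Let $s(a_{-i})=\sum_{a_i}u_i(a_i,a_{-i})$, with extreme values $s_{\min}$ and $s_{\max}$. The *additive distortion* $d^+(\nu_i)\in[0,1]$ is the supremum of the loss over all votes, all $x_{-i}$, and all consistent non-negative utilities with $s\equiv1$.

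**Theorem 2.** *For every voting rule $\nu_i$ that depends only on the rankings,*

$$
d^+(\nu_i,u_i,x_{-i})\le s_{\max}\,d^+(\nu_i)\le(s_{\max}-s_{\min})+s_{\min}\,d^+(\nu_i).
$$

The rightmost expression is the bound of [1, Theorem 2]. The middle one is strictly smaller whenever $s_{\min}<s_{\max}$ and $d^+(\nu_i)<1$. The proof, in Appx. B, pads every context to the same payoff sum.

The improvement carries over to fictitious play. In each round after the first, each of two players picks a voting best response to the average of the other's earlier strategies.

**Corollary 1.** *Suppose $s_{\max}\le1$ for both players, and let $\delta=\max_i d^+(\nu_i)$. After $T$ rounds, the average profile is a classical $\epsilon_T$-Nash equilibrium with $\epsilon_T=\frac{T+1}{2T}+\frac{T-1}{2T}\delta$.*

For rules with $\delta\le1/2$, the limiting error is therefore at most $3/4$. The corresponding guarantee in [1] is $1-s_{\min}/4$.

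## 5 Conclusion

We gave a self-contained proof that context-ordinal Nash equilibria exist under the original hypotheses. One telescoping determinant finds a cell where every sign changes, and polling nearby best responses turns such cells into an equilibrium in the limit. Padding payoffs also shortens the proof of the distortion bound and strengthens it.

## Appendix A: Fixed Points as Equilibria

We use the imitation device of [13], in which one player copies the other.

*Proof of Proposition 1.* Let $F$ be a correspondence from $\Delta^{\mathcal A}$ to itself with non-empty convex values and a closed graph. We may assume $|\mathcal A|\ge2$. Give both players the action set $\mathcal A$. When the co-player plays $a$, each casts the vote $v_a$ that ranks $a$ first and ties the rest.

Let $\tau$ be the linear map from lotteries over votes to $\Delta^{\mathcal A}$ that sends $v_a$ to the point mass on $a$, and every other vote to one fixed point mass. Take $\nu_1=F\circ\tau$ and $\nu_2(\cdot)=\{\tau(\cdot)\}$. Then $\mathrm{BR}_1(x_2)=F(x_2)$ and $\mathrm{BR}_2(x_1)=\{x_1\}$ are both u.h.c. Any CO-NE satisfies $x_1=x_2\in F(x_1)$. ∎

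## Appendix B: Distortion

*Proof of Theorem 2.* If $s_{\max}=0$, the loss is zero. Otherwise, set

$$
u_i'(a_i,a_{-i})=\frac1{s_{\max}}\left(u_i(a_i,a_{-i})+\frac{s_{\max}-s(a_{-i})}{|\mathcal A_i|}\right).
$$

These utilities are non-negative and sum to $1$ in every context. The added term does not depend on $a_i$, so it preserves the votes and cancels in the loss. Thus

$$
d^+(\nu_i,u_i,x_{-i})=s_{\max}\,d^+(\nu_i,u_i',x_{-i})\le s_{\max}\,d^+(\nu_i).
$$

The second inequality follows from $d^+(\nu_i)\le1$. ∎

The same proof applies if the loss and the distortion are both defined using a fixed selection from $\nu_i$.

*Proof of Corollary 1.* We follow Conitzer's argument [19], as does [1]. Let $x_i^t$ be player $i$'s strategy in round $t$, and fix $z\in\mathcal X_1$. Payoffs lie in $[0,1]$. Applying Theorem 2 to the average of the rounds before $t$, and bounding each remaining term by $1$, gives

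$$
\sum_{r=1}^T\big(u_1(z,x_2^r)-u_1(x_1^t,x_2^r)\big)\le(t-1)\delta+(T-t+1).
$$

Sum over $t$ and divide by $T^2$. The left side becomes player 1's gain from deviating to $z$ at the average profile, and the right side becomes $\epsilon_T$. Player 2 is symmetric. ∎
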